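# Stabilization by truncation errors in sampled-data systems with replicated quantized actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a linear plant under periodic linear feedback from its state and its held input, with actuators that truncate their commands. We ask what the unquantized loop determines about the quantized one when each actuator may be replicated finitely many times. For a stabilizable sampled plant $(A,B)$, a feedback $Lx$ can be split linearly among the copies so as to produce a compact uniformly globally asymptotically stable (UGAS) set if and only if $A+BL$ has spectral radius at most one. For every such $L$, splittings come arbitrarily close to the smallest attractor radius, in the plant state, that any nonlinear controller with the same quantized inputs can achieve. In particular, commands that add up to zero can give any chain of integrators a compact UGAS set. For rational data we determine when a rational gain suffices. For one fixed plant, it is undecidable whether a given rational gain admits a compact UGAS set.

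## 1. Introduction

Linear controllers for quantized actuators are usually designed by stabilizing the unquantized loop and treating the quantization error as a disturbance. Ferrante and Tarbouriech (2022) do this for sampled-data systems whose actuators round toward zero. Their controller has a gain $K_1$ on the plant state and a gain $K_2$ on the held input. Their matrix inequalities certify a compact UGAS set and force the unquantized loop to be Schur. In their example the design algorithm returns $K_2=0$. A related design based on error compensation is given by AlSamadi et al. (2022), and lower bounds on invariant sets of single-input plants by Picasso and Bicchi (2005).

Truncation is known to be more than a disturbance. It suppresses limit cycles in suitable digital filters (Jackson, 1979). Baier et al. (2020) build logic gates from rounding and a coordinate initialized to one, and deduce that reachability is PSPACE-hard. Lefaucheux et al. (2022) prove reachability undecidable under floating-point rounding. These two constructions choose both the linear dynamics and the initial condition. Global stability is undecidable for saturated systems (Blondel et al., 2001), where the deviation from linearity is unbounded. To our knowledge, it has not been asked what truncation errors can accomplish from *every* initial condition when the plant and the unquantized feedback are *prescribed*.

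In this paper we answer that question for the controllers of Ferrante and Tarbouriech, allowing each actuator to be replicated. Replication adds no input values and no resolution. Nevertheless, any finite-state controller with affine tests and a two-step measurement delay can be embedded in the truncation errors without changing the sum of the commands. This has three consequences.

- For a stabilizable plant, the unquantized loop imposes only that its spectral radius be at most one. Subject to this, linear gains achieve the same infimal attractor radius, in the plant state, as arbitrary controllers (Theorem 1).
- For rational data, roots of unity are the only further obstruction to a rational gain. Neither truncation nor $K_2$ can be dispensed with in general (Theorem 2).
- For a fixed bank of harmonic oscillators, no algorithm decides whether a rational gain admits a compact UGAS set (Theorem 3).

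Section 2 states the problem and Section 3 gives the embedding. Sections 4 and 5 prove the theorems, and Section 6 gives an example with three actuators.

### Notation

The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $|x|_S$ is the distance from $x$ to $S$. The spectral radius is $\operatorname{spr}$. The truncation $q(y)=\operatorname{sign}(y)\lfloor|y|\rfloor$ acts entrywise on vectors.

## 2. Problem Statement and Modeling

### 2.1 Problem setup

The plant is $\dot x_p=A_px_p+B_p\chi$, with $x_p\in\mathbb R^n$. The input $\chi\in\mathbb Z^m$ is held for a time $T$ and then reset to $q(K_1x_p+K_2\chi)$. This is the hybrid model (5) of Ferrante and Tarbouriech (2022), with the quantization steps scaled to one. Put
$$A=e^{A_pT},\qquad B=\int_0^Te^{A_ps}B_p\,ds,\qquad K=[K_1\ \ K_2].$$
For the Krasovskii regularization of this model, the states $\xi_k=(x_k,\chi_{k-1})$ just before the resets obey
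$$\chi_k\in Q(\xi_k),\qquad x_{k+1}=Ax_k+B\chi_k. \tag{1}$$
Here $Q(\xi)$ is the set of values that $\xi'\mapsto q(K\xi')$ takes in every neighborhood of $\xi$. Solutions are indexed by $k\ge0$, and *two-sided* solutions by $k\in\mathbb Z$. Our stability proofs cover all solutions of (1). Our counterexamples also apply to the unregularized rule $\chi_k=q(K\xi_k)$.

**Problem 1** (Ferrante and Tarbouriech, 2022). Find $K$ such that some compact set $\mathcal A$, containing the origin for every value of the sampling timer, is UGAS for the regularized hybrid system.

### 2.2 Basic properties

The following standard reduction is proved in the Appendix.

**Lemma 1.** *A gain solves Problem 1 if and only if there is $R$ such that $\limsup_k|\xi_k|<R$ for every solution of (1). In that case $\mathcal A$ can be chosen so that each of its points lies on a bounded two-sided solution, intersample arcs included.*

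The error $\psi_k=\chi_k-K\xi_k$ satisfies $|\psi_k|_\infty\le1$, and
$$\xi_{k+1}=E\xi_k+F\psi_k,\qquad F=\begin{bmatrix}B\\ I\end{bmatrix},\qquad E=\begin{bmatrix}A&0\\0&0\end{bmatrix}+FK.$$

**Proposition 1.** *The gain $K$ solves Problem 1 if $\operatorname{spr}(E)<1$. It does not if $\operatorname{spr}(E)>1$, or if $A,B,K$ are rational and some eigenvalue of $E$ is a root of unity.*

*Proof.* The first claim follows from Lemma 1, since $\psi$ is bounded. If $w^*E=\lambda w^*$ with $w\ne0$ and $|\lambda|>1$, then $|w^*\xi_{k+1}|\ge|\lambda||w^*\xi_k|-c$ for a constant $c$. So solutions with $|w^*\xi_0|$ large diverge.

In the last case, $E^\ell\xi=\xi$ for some $\ell\geq 1$ and some rational $\xi\ne0$. Scale $\xi$ so that it and all $KE^k\xi$ are integer vectors. Every integer multiple of $\xi$ then starts a periodic solution with $\psi=0$. ∎

### 2.3 Replicated actuators

Taking $N$ copies of each actuator replaces $B$ by $B\Sigma$, where $\Sigma=[I_m\ \cdots\ I_m]$. The total input $\Sigma\chi$ still ranges over $\mathbb Z^m$.

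**Definition 1.** A *splitting* of $L\in\mathbb R^{m\times n}$ is a gain for the replicated plant, for some $N$, such that
$$\Sigma K_1=L,\qquad \Sigma K_2=0,\qquad K_2^2=0.$$

Without quantization, a splitting applies exactly the input $Lx_k$. Writing $A_L=A+BL$, we have
$$E=\begin{bmatrix}A_L&0\\K_1&K_2\end{bmatrix},\qquad \chi_k=K_1x_k+K_2K_1x_{k-1}+\psi_k+K_2\psi_{k-1}. \tag{2}$$
Thus $E$ and $A_L$ have the same nonzero eigenvalues, and in Lemma 1 it suffices to bound $x_k$.

We compare splittings with arbitrary controllers through an open-loop notion.

**Definition 2.** A compact set $\mathcal X\subset\mathbb R^n$ is *attainable* if it has a compact subset $\mathcal X_0\ni0$ with the following properties.

- From every $x_0$, some integer input sequence gives $|x_k|_{\mathcal X_0}\to0$.
- For every $\varepsilon>0$ there is $\eta>0$ such that, if $|x_0|_{\mathcal X_0}\le\eta$, the sequence can be chosen so that also $|x_p(t)|_{\mathcal X}<\varepsilon$ for all $t\ge0$.

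Suppose that any controller, possibly nonlinear and dynamic, updates an integer input with period $T$ and renders UGAS a compact set containing the origin as in Problem 1. The projection of that set onto $x_p$ is attainable: take for $\mathcal X_0$ the projection of its slice at the sampling instants. By Proposition 1, attainable sets exist whenever $(A,B)$ is stabilizable.

**Problem 2.** For which $L$ does some splitting solve Problem 1, and how small can its attractor be?

## 3. Emulation of Finite-State Controllers

A *finite-state controller* consists of a finite set $S$, a start state $s_\circ$, affine *tests* $f_1,\dots,f_r:\mathbb R^n\to\mathbb R$, and maps
$$\nu:S\times\{0,1\}^r\to S,\qquad h:S\to\mathbb Z^m,\qquad \omega:S\to\{0,1\},$$
with $\omega(s_\circ)=0$. The bit $\omega$ switches the feedback $Lx$ on and off. Given $L$ and an odd integer $M\geq 1$, a *run* is a sequence satisfying
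$$s_k=\nu(s_{k-1},\beta_{k-2}),\qquad x_{k+1}=Ax_k+B\big(h(s_k)+u_k\big),\qquad k\ge0,$$
with $u_k\in\mathbb Z^m$ and subject to these rules:

- The $i$th bit of $\beta_k$ is $1$ if $f_i(x_k)>0$, is $0$ if $f_i(x_k)<0$, and is otherwise arbitrary.
- If $\omega(s_{k-1})=1$, then $|u_k-Lx_k|_\infty\le1/2$.
- If $\omega(s_{k-1})=0$, then $|u_k-Lx_k|_\infty\le M/2$, and $u_k=0$ whenever $|Lx_k|_\infty<M/2$.

The data $x_0,s_{-1},\beta_{-2},\beta_{-1}$ are arbitrary. A run is *fresh* if $s_{-1}=s_\circ$. Note that $u_k\equiv0$ when $L=0$.

**Proposition 2.** *Given $L$, $M$, a finite-state controller and $\delta>0$, there is a splitting $K$ of $L$ with the following properties. Every solution carries a signal $p_k\in\{-1,0,1\}$ that never changes once it is nonzero, and:*

*(a) If $p_j\ne0$, then $(p_jx_k)_{k\ge j+4}$ is a run, with total input $p_j\Sigma\chi_k$.*

*(b) If $p\equiv0$, then $|x_k|\le\delta$ for all large $k$.*

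*(c) If the solution is two-sided and $p_{j-1}=0$, then $\Sigma\chi_k=0$ and $|x_{k+1}|\le\delta$ for all $k\le j$. If also $p_j\ne0$, then $(p_jx_k)_{k\ge j+1}$ is a fresh run.*

*(d) For every $x_0$ there is $\chi_{-1}$ such that all solutions from $(x_0,\chi_{-1})$ give fresh runs.*

*Suppose that $A,B,L$ and the tests are rational, $M=1$, $\operatorname{spr}(A_L)\le1$, and no eigenvalue of $A_L$ is a root of unity. Then (a), (b) and (d) can be achieved with $K$ rational.*

*In both cases $N$ is independent of the coefficients of the tests, and $K$ is affine in them.*

*Proof.* **Step 1: components.** Define
$$g(y)=q(y)-2q(y/2)=\operatorname{sign}(y)\,\big(\lfloor|y|\rfloor\bmod2\big).$$
We use three kinds of components. In each of them the commands add up to zero.

- A *register* with command $y$ is two copies of the first actuator, commanded by $y$ and $-y$. Its value is the output of the first copy, $q(y)$.
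- A *gate* with command $y$ is two registers, with commands $y$ and $y/2$. Its value is the first value minus twice the second, $g(y)$.
- A *tap* on that gate is three copies of an actuator, commanded by $\pm(y,-y/2,-y/2)$. It adds $\pm g(y)$ to the corresponding input.

Each command at time $k$ will be linear in $x_k$ and in the values held from time $k-1$, so it defines a row of $K$. Unused copies receive zero.

In (1), $\chi_k=q(K\xi')$ for a point $\xi'$ common to all channels and as close to $\xi_k$ as we wish. Hence, along every solution, registers contribute nothing to $\Sigma\chi_k$ and taps reproduce their gates exactly. For $k\ge0$, a gate has value in $\{-1,0,1\}$, and this value is $g(y)$ unless $y$ is a nonzero integer.

**Step 2: a latch.** The loop has no constant signal, so we create one. Let $w_1,w_2,\dots$ be the finitely many *alarm* gates defined in Step 3. Put $W=\sum_i3^iw_i$ and $\bar W=\sum_i3^i$. Then $W=0$ only if all alarms vanish. Let $p$ be the gate with command
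$$\big(2\bar W+\tfrac32\big)p+\big(2-\tfrac1{4\bar W}\big)W.$$
If $p_k=1$, the next command lies in $2(\bar W+W_k)+[\frac54,\frac74]$, so $p_{k+1}=1$. If $p_k=0$ and $W_k>0$, it lies in $(2W_k-1,2W_k)$, so again $p_{k+1}=1$. By oddness, a nonzero $p$ never changes, and $p_{k+1}=0$ implies $W_k=0$.

**Step 3: alarms.** Fix a small $\delta'>0$. For each entry $y$ of $x/\delta'$, take registers $a,a'$ with commands $y,\sqrt2y$. Take two alarms with commands
$$2a\pm\phi/2,\qquad \phi=\sqrt2a-a'.$$
For $k\geq 0$ the register values satisfy $|\phi|<2$. If $a\ne0$, then $\phi\ne0$, so one of the two commands has modulus in $(2|a|-1,2|a|)$, and that alarm is nonzero. Therefore
$$p_{k+2}=0\implies|x_k|_\infty\le\delta', \tag{3}$$
which gives (b).

In the rational case, take instead alarms with commands $2y,4y,\dots,2^Jy$ for each entry $y$ of $x$ and of $Lx$. They read the first $J$ binary digits of the fractional part of $|y|$. Suppose $p\equiv0$. Then all entries of $x_k$ and $Lx_k$ are within $2^{-J}$ of integers. By Steps 4 and 5 below, with $M=1$, the total input for $k\geq 1$ is the integer vector nearest to $Lx_k$.

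Let $\zeta_k$ be the integer vector nearest to $x_k$. For $k\geq 1$, the vector $\zeta_{k+1}-A_L\zeta_k$ is $O(2^{-J})$ and has bounded denominators. It therefore vanishes if $J$ is large enough. Consequently $A_L$ preserves the lattice generated by $\zeta_1,\zeta_2,\dots$ and acts on it as an integer matrix. By Kronecker's theorem, the roots of a monic integer polynomial that all lie in the closed unit disc are zero or roots of unity. This action is thus nilpotent. Hence $\zeta_k=0$ for $k>n$, which gives (b) for large $J$.

**Step 4: logic.** From now on, constants are written as multiples of $p$. For an integer combination $\ell$ of gate values, the *threshold gate* $[\ell\ge1]$ has command
$$p+\alpha(\ell-p/2).$$
Here $\alpha>0$ is rational and so small that the second term has modulus less than one for all gate values in $\{-1,0,1\}$. When $p=0$ this gate returns $0$. When $p=1$ it returns $1$ if $\ell\ge1$ and $0$ otherwise. The negative of a solution is a solution, so it suffices to treat $p=1$.

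For each test $y=f_i(x)$, let $\sigma_i$ be the sum of four gates with commands
$$y-1,\qquad y-\tfrac13,\qquad y+\tfrac13,\qquad y+1.$$
Suppose $y>0$. All four commands exceed $-1$, so the four values are nonnegative. Moreover, one command lies in an interval $(2j-1,2j)$ with $j\ge1$. For $y<1$ it is $y+1$. For $y\ge1$, the last three commands are positive and equally spaced modulo $2$, with spacing $2/3<1$. Thus $\sigma_i\ge1$. Symmetrically, $y<0$ gives $\sigma_i\le-1$. So at time $k+1$ the gates $[\sigma_i\ge1]$ hold an admissible $\beta_k$.

We now use a self-correcting form of the classical threshold realization of an automaton (Minsky, 1967). For each pair $(s,\beta)$ introduce a *state gate*, said to *point to* $\nu(s,\beta)$. Let $n_s$ be the sum of the state gates pointing to $s$. Let $D_\beta$ be the Hamming distance from the stored bits to $\beta$, which is affine in those bits. The state gate for $(s,\beta)$ is
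$$\Big[\mathbf 1_{s=s_\circ}+n_s-G\Big(D_\beta+\sum_{s'\ne s}n_{s'}\Big)\ge1\Big],$$
where the integer $G$ exceeds the number of state gates.

Suppose that all threshold gates have values in $\{0,1\}$ and that the stored bits are $\beta$. There are three cases.

- If some state gates are active and they all point to $s$, only the gate $(s,\beta)$ is active next.
- If none is active, only $(s_\circ,\beta)$ is active next.
- Otherwise none is active next.

Hence $p_j=1$ implies that exactly one state gate is active at each time $k\ge j+3$. If it points to $s_k$, then $s_k=\nu(s_{k-1},\beta_{k-2})$ for $k\ge j+4$. Attach to the gate $(s,\beta)$ taps that together deliver the integer vector $h(\nu(s,\beta))$.

**Step 5: the prescribed feedback.** Two copies commanded by $(2w,-w)$ deliver $q(2w)-q(w)$, which is an integer nearest to $w$. Let $\bar\omega=\sum_s\omega(s)n_s$. For each entry $y$ of $Lx$, use $M$ such pairs on the corresponding actuator, with
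$$w_i=\frac{y+i\bar\omega}{M},\qquad |i|\le\frac{M-1}2.$$
Their commands add up to $y$, and their total output is within $M/2$ of $y$. If $\bar\omega=0$ and $|y|<M/2$, the output is zero. If $\bar\omega=1$, Hermite's identity gives
$$\sum_i\Big\lfloor\frac{y+i}M+\frac12\Big\rfloor=\Big\lfloor y+\frac12\Big\rfloor.$$
A tie occurs only when $y$ is a half-integer, and then in exactly one term. So the output is within $1/2$ of $y$. These outputs form $u_k$, and (a) follows.

**Step 6: remaining properties.** By construction, $\Sigma K=[L\ \ 0]$. Commands depend on $\chi$ only through gate values and the registers $a,a'$. These linear functionals vanish on the range of $K_2$: a gate gives $y-2(y/2)=0$, and the commands of $a,a'$ involve only $x$. Hence $K_2^2=0$.

In (c), all threshold gates vanish up to time $j$, so the taps are idle and $\bar\omega=0$. By (3), $|x_k|_\infty\le\delta'$ for $k\le j-3$. If $\delta'$ is small enough, the total input therefore remains zero through time $j$, and $|x_k|\le\delta$ through time $j+1$. If $p_j=1$, the vanishing state gates act as $s_\circ$, so the run is fresh. For (d), choose $\chi_{-1}$ with $p=1$ and all other values zero.

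Finally, the coefficients of the tests enter only the commands of the gates forming $\sigma_i$, and they enter affinely. ∎

## 4. Controller Design

We need a finite-state version of the stabilization of marginally unstable systems by bounded feedback (Yang et al., 1997). A direct proof is in the Appendix.

**Lemma 2.** *Let $(A,B)$ be stabilizable and $\operatorname{spr}(A_L)\le1$. There are a finite-state controller and an integer $R$, both independent of $M$, such that every run eventually stays in $|x|_\infty\le R$. The time needed is uniformly bounded for bounded $x_0$. The start state is left at once and for good, and $\omega=1$ in all other states. If $A,B,L$ are rational, so are the tests.*

**Theorem 1.** *Let $(A,B)$ be stabilizable. Some splitting of $L$ solves Problem 1 if and only if $\operatorname{spr}(A+BL)\le1$. In that case, for every attainable set $\mathcal X$ and every $\varepsilon>0$, some splitting of $L$ solves Problem 1 with a set $\mathcal A$ on which*
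$$|x_p|_{\mathcal X\cup(-\mathcal X)}\le\varepsilon.$$

*Proof.* Necessity follows from (2) and Proposition 1. For the rest, take $\eta$ from Definition 2 and put $C=\mathcal X_0+\eta\mathbb B$. We build a controller with two modes.

*Capture mode* has $\omega=1$. It runs the controller of Lemma 2, without its start state, for at least three steps and then until the tests report $|x|_\infty\le R+1$. It then passes to $s_\circ$.

*Hold mode* has $\omega=0$. It begins at $s_\circ$ with three steps of zero output, during which the tests are ignored. Choose a closed ball $\mathcal B\supset C$ that contains the states from the one reported in capture mode to the end of these steps, whenever each intervening $u_k$ is zero or within $1/2$ of $Lx_k$. This choice is independent of $M$.

The rest of hold mode uses a covering argument familiar from invariance entropy (Colonius and Kawan, 2009). For each $x\in\mathcal B$ there is an integer input word, of length at least two, that steers $x$ into the interior of $C$. For $x\in C$, choose it so that $|x_p(t)|_{\mathcal X}<\varepsilon$ throughout. The same word works on an open neighborhood $U_x$, which we take disjoint from $C$ when $x\notin C$.

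Choose a cubical grid so fine that each closed cell meeting $\mathcal B$ lies in some $U_x$, and assign the corresponding word to the cell. Let $R'$ exceed $|x|_\infty$ on $\mathcal B$ and on all trajectories from these cells under their words. Choose an odd $M$ with $|Lx|_\infty<M/2$ whenever $|x|_\infty\le R'$.

After the three initial steps, and after each word, hold mode makes a *decision*. It finds a cell containing
$$A^2x_{k-2}+ABh(s_{k-2})+Bh(s_{k-1}) \tag{4}$$
and plays its word. This requires finitely many tests and a memory of the last two outputs. The vector (4) equals $x_k$ if $u_{k-2}=u_{k-1}=0$. The controller returns to capture mode if the cell misses $\mathcal B$, or whenever the tests report $|x|_\infty\ge R'$.

Call a decision at time $k$ *good* if its cell contains $x_k$ and the controller is still in hold mode at time $k+1$. After a good decision, the state stays in $|x|_\infty<R'$ and $u$ vanishes throughout the word. The next decision is therefore good and is made in $C$. From then on $|x_p(t)|_{\mathcal X}<\varepsilon$ forever.

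Every run makes a good decision, within a time that is uniformly bounded for bounded $x_0$. This follows from three observations.

- Capture phases end in uniformly bounded time, by Lemma 2.
- A hold phase that outlasts the longest word by a sufficiently large fixed number of steps contains a good decision. Indeed, the absence of reports certifies $|x|_\infty\le R'$, and hence $u=0$.
- A capture phase entered from hold mode is followed by a good decision, by the choice of $\mathcal B$.

Also, since $0\in\mathcal X_0$, a fresh run starting close enough to zero stays within $\varepsilon$ of zero until it makes a good decision in $C$.

Apply Proposition 2 with $\delta$ small. By (a), (b) and Lemma 1, the splitting solves Problem 1. It remains to locate its bounded two-sided solutions.

If $p\equiv\pm1$, then $px$ is a bounded run started arbitrarily far in the past. By the uniform time bound, $px_p$ is always within $\varepsilon$ of $\mathcal X$. Otherwise (c) applies. The plant state then stays near zero, either forever or until $px$ begins a fresh run near zero. Lemma 1 gives the stated bound. ∎

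**Remark 1.** A splitting is itself a dynamic controller with integer output for the original plant. Hence, in any norm, the infimum of $\max_{\mathcal A}\|x_p\|$ over splittings of $L$ equals its infimum over all controllers. It is the same for every $L$ with $\operatorname{spr}(A+BL)\le1$. For a chain of integrators one may take $L=0$, so that the unquantized controller never acts on the plant.

**Theorem 2.** *Let $(A,B)$ be stabilizable.*

*(i) Let $A,B,L$ be rational. Some rational splitting of $L$ solves Problem 1 if and only if $\operatorname{spr}(A_L)\le1$ and no eigenvalue of $A_L$ is a root of unity.*

*(ii) Let some eigenvalue of $A$ be a root of unity. Then no splitting of $L=0$ with $K_2=0$ solves Problem 1. If $q$ is replaced by rounding to the nearest integer, no splitting of $L=0$ does.*

*Proof.* In (i), necessity follows from (2) and Proposition 1. For sufficiency, apply the rational case of Proposition 2 to the controller of Lemma 2, and use Lemma 1.

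For (ii), take a real $v\ne0$ with $A^kv$ periodic. The unquantized loop has the periodic solutions
$$x_k=tA^kv,\qquad \chi_k^*=K_1x_k+K_2K_1x_{k-1}.$$
Fix $\theta>0$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $t$ for which each $\chi_k^*$ is within $\theta$ of an integer vector $\chi_k$. For small $\theta$, the integer vector $\Sigma\chi_k$ is close to $\Sigma\chi_k^*=0$, so it vanishes. Moreover, $\chi_k$ is the integer vector nearest to $K_1x_k+K_2\chi_{k-1}$. The rounded loop thus has arbitrarily large periodic solutions.

For truncation with $K_2=0$, first fix $t'>0$ such that all entries of all $t'K_1A^kv$ have modulus below $1/2$. Take $\theta$ smaller than the moduli of the nonzero entries, and replace $t$ by $t+t'$. Each nonzero command moves away from zero by an amount in $(\theta,1/2)$. Hence $q(K_1x_k)=\chi_k$, and we again obtain arbitrarily large periodic solutions. ∎

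## 5. Undecidability of the Stability Test

Take the oscillator used as an example by Ferrante and Tarbouriech (2022):
$$A_p=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B_p=\begin{bmatrix}0\\1\end{bmatrix}. \tag{5}$$
In this section $\cos T=3/5$ and $\sin T=4/5$. The sampled pair is then rational and controllable. Its state matrix is a rotation with eigenvalues $(3\pm4i)/5$. These are not algebraic integers, hence not roots of unity.

**Theorem 3.** *There are a plant, made of finitely many decoupled copies of (5) with replicated actuators, and rational matrices $K',K''$ with the following property. For every integer $e\ge0$, the gain $K'+64^eK''$ is a splitting of zero, and it solves Problem 1 if and only if the $e$th Turing machine halts on every input.*

*Proof.* **Step 1: a counter program.** We use the known link between totality and termination from all configurations (Kurtz and Simon, 2007). Let $\mathcal P_e$ be the following program on nonnegative counters $c_1,\dots,c_d$.

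1. Halt unless $c_1=e$.
2. Halt if machine number $c_1$ stops on input $c_2$ within $c_3$ steps.
3. Increment $c_3$ and go to line 1.

The predicate in line 2 is primitive recursive, so it is computed by a loop program (Meyer and Ritchie, 1967). Such a program can be written using increments and nested loops of the form "while $c\ne0$, decrement $c$ and execute a body that does not involve $c$". We let it first clear its auxiliary counters and then work on copies of $c_1,c_2,c_3$.

By induction on the nesting depth, this block terminates from every instruction and all counter values. Hence, if machine $e$ halts on every input, $\mathcal P_e$ halts from every configuration. Otherwise $\mathcal P_e$ has an infinite computation starting at line 1. Only the comparison in line 1 depends on $e$.

**Step 2: arithmetic with oscillators.** Use oscillators $z_0$ and $z_j,z_j'$ for $1\le j\le d$, with $L=0$. An oscillator with zero input keeps its Euclidean norm.

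If only $z$ is actuated, then $z-\alpha z'$ obeys the equation of a single oscillator, for any scalar $\alpha$. To *move $z$ to $\alpha z'$*, run the controller of Lemma 2 on this difference until the tests report $|z-\alpha z'|_\infty\le R+1$. This always terminates. For $\alpha\in\{1,64\}$ the final error is bounded by a constant, since the inputs and the delay are bounded.

To *scale* $z$, move $z_0$ to $z$ and then $z$ to $64z_0$. For some fixed integer $H\geq 1$, this changes $\rho=|z|$ into a number within $H$ of $64\rho$. Apart from $|z_0|$, no other norm changes. If $\rho\ge H$, the norm grows by a factor of at least $63$. Successive scalings therefore multiply it by factors
$$64(1+\epsilon_i),\qquad |\epsilon_i|\le63^{-i}H/\rho,\qquad i=1,2,\dots \tag{6}$$

Like Lefaucheux et al. (2022), we store counters on a logarithmic scale. The counter $c_j$ is represented by
$$\lambda_j=\log_{64}\big(|z_j|/|z_j'|\big).$$
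It is incremented by scaling $z_j$ and decremented by scaling $z_j'$. Let $\hat\lambda_j$ be the same quantity with maximum norms, so that $|\lambda_j-\hat\lambda_j|\le1/12$.

**Step 3: the controller.** Before each instruction the controller idles for three steps, so that its tests refer to a state with the current Euclidean norms. It checks that all $|z_j|_\infty$ and $|z'_j|_\infty$, $j\geq 1$, are at least $H$. It accepts "$c_j=a$", for $a\in\{0,e\}$, when $|\hat\lambda_j-a|\le1/6$. It accepts "$c_j>0$" when $\hat\lambda_j\ge5/6$. Since $64^{1/6}=2$, these are Boolean combinations of rational affine tests. Cases of equality may go either way.

The controller enters a *final mode* if the size check fails, if neither branch of a zero test is accepted, or if the program halts. In final mode it applies Lemma 2 to the whole plant forever. The start state begins the idle steps before line 1.

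The automaton is independent of $e$, and its tests are affine in $64^e$. The rational case of Proposition 2 therefore gives splittings $K'+64^eK''$ for one fixed plant.

**Step 4: correctness.** Suppose that $\mathcal P_e$ has an infinite computation from line 1, with initial values $c_j$. Start a fresh run with $|z_j'|=\rho$ and $|z_j|=64^{c_j}\rho$. For large $\rho$, all size checks pass, and (6) keeps $|\lambda_j-c_j|<1/12$ at every instruction. The run follows the computation, and $|z_3|\to\infty$. By Proposition 2(d), the gain does not solve Problem 1.

Conversely, suppose that some run, fresh or not, never enters final mode. It executes infinitely many instructions. After an initial segment, each scaling starts from a norm of at least $H$. By (6), $\lambda_j$ minus the net number of increments of counter $j$ converges along the instruction times.

Round this limit to a nearest integer. We obtain integers $c_j$ that are updated exactly as the instructions prescribe and eventually satisfy $|\lambda_j-c_j|<3/4$. From then on, accepting "$c_j=a$" gives $|\lambda_j-a|\le1/4$, hence $c_j=a$. Accepting "$c_j>0$" gives $\lambda_j\ge3/4$, hence $c_j>0$.

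A counter tested after this time is nonnegative from that test onward. A counter that is never tested again is never decremented, so adding a constant makes it nonnegative. A tail of the run is therefore an infinite computation of $\mathcal P_e$.

If machine $e$ halts on every input, every run must consequently enter final mode. By Proposition 2(a,b) and Lemma 1, the gain solves Problem 1. ∎

**Remark 2.** Halting on every input is $\Pi^0_2$-complete. For this plant, neither the rational gains that solve Problem 1 nor those that fail are recursively enumerable. Thus no computable hierarchy of sound, decidable sufficient conditions can certify all stabilizing rational gains.

## 6. Example

Small splittings already display the effect. Take (5) with $T=0.5$, as in Ferrante and Tarbouriech (2022), so that $|B|=2\sin(1/4)$. Use three copies of the actuator, with commands
$$\Big(y,\,-\frac y2,\,-\frac y2\Big),\qquad y=-\kappa\,\frac{B^\top Ax}{|B|^2},\qquad 0<\kappa<2.$$
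This is a splitting of zero. Its total input $v_k$ lies in $\{-1,0,1\}$, and $v_ky_k\ge1$ whenever $v_k\ne0$. At such times,
$$|x_{k+1}|^2=|x_k|^2-|B|^2\Big(\frac{2v_ky_k}\kappa-1\Big)\le|x_k|^2-|B|^2\Big(\frac2\kappa-1\Big).$$
At all other times $|x_k|$ is unchanged, so the total input eventually vanishes.

The state then rotates freely. Since $T/\pi$ is irrational, the values $y_k$ are dense in an interval centered at zero with half-width $\kappa|x_k|/|B|$. They must avoid $(1,2)$, where $g=1$. Hence eventually
$$|x_p(t)|\le\frac{2\sin(1/4)}\kappa,$$
which is about $0.26$ for $\kappa=1.9$. By Lemma 1 the gain solves Problem 1. Without quantization, the same controller leaves every oscillation undamped.

## 7. Conclusion

For stabilizable plants with replicated truncating actuators, a prescribed linear feedback is compatible with a compact UGAS set exactly when its closed-loop matrix has spectral radius at most one. It places no further restriction on the infimal attractor radius in the plant state. At spectral radius one, checking a given gain is undecidable.

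These results concern what the controller class can achieve in principle. The constructions use many copies, rely on exact cancellations, and allow large values in individual channels. We have not determined the least number of copies needed, nor whether the stability test is decidable for a single unreplicated actuator.

## Appendix A. Ancillary Results

### A.1 Proof of Lemma 1

Necessity is immediate. For sufficiency, let $U$ be the open ball of radius $R$ in the state space. The successor relation of (1) is closed and locally bounded. Solutions from a compact set therefore reach $U$ in uniformly bounded time, since otherwise a diagonal limit would be a solution avoiding $U$.

Apply this to the successors of $\overline U$. It shows that the set $\mathcal R$ reachable from $\overline U$ is reached in boundedly many steps. Thus $\mathcal R$ is compact and forward invariant.

The sets reached from $\mathcal R$ in exactly $k$ steps are compact and nested. Their intersection $\mathcal R_\infty$ contains zero, is forward invariant, and attracts bounded sets uniformly. By another diagonal argument, each of its points lies on a two-sided solution in $\mathcal R$.

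Let $\mathcal A$ be the set of hybrid states that flow into $\mathcal R_\infty$ at the next reset. It is compact, strongly forward invariant and uniformly globally attractive. For a system satisfying the hybrid basic conditions, such a set is also stable (Goebel et al., 2012, Proposition 7.5). ∎

### A.2 Proof of Lemma 2

Work over $\mathbb Q$ in the rational case and over $\mathbb R$ otherwise. Take a maximal chain of $A_L$-invariant subspaces inside the controllable subspace. In adapted coordinates $x=(z_1,\dots,z_{d+1})$, the matrix $A_L$ is block upper triangular. The last component, possibly absent, is uncontrollable and tends to zero.

The other diagonal blocks $A_i$ have irreducible characteristic polynomials, hence simple eigenvalues. Each is therefore nonexpansive in some norm $\|z\|_i=(z^\top P_iz)^{1/2}$ with $P_i\succ0$.

The controller works in periods of length $n+2$. It outputs zero for two steps, while it learns the sign vectors $\varsigma_i$, with entries $\pm1$, of $y_i=A_i^{n+2}z_i$. It then plays an integer word of length $n$ whose effect approximates the vector with blocks $-\mu_iP_i^{-1}\varsigma_i$. The constants $\mu_i>0$ are chosen below. By controllability some real word has exactly this effect, and rounding that word causes an error bounded independently of the $\mu_i$. Over a full period, therefore,
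$$z_i^+=y_i-\mu_iP_i^{-1}\varsigma_i+d_i,\qquad \|d_i\|_i\le c\Big(1+\sum_{j>i}|z_j|\Big),$$
with $c$ independent of the $\mu_i$.

Choose $\gamma,\Gamma>0$ such that $|y|_1\ge\gamma\|y\|_i$ and $\|P_i^{-1}\varsigma\|_i\le\Gamma$ for all $i$, all $y$ and all sign vectors $\varsigma$. Then
$$\|y_i-\mu_iP_i^{-1}\varsigma_i\|_i^2\le\|y_i\|_i^2-2\mu_i\gamma\|y_i\|_i+\mu_i^2\Gamma^2.$$
If $\|y_i\|_i\ge\mu_i\Gamma^2/\gamma$, the norm on the left is at most $\|y_i\|_i-\mu_i\gamma/2$. Otherwise it is at most $\mu_i(\Gamma^2/\gamma+\Gamma)$.

Proceed downward from $i=d$. The components already treated give an eventual bound $\|d_i\|_i\le D_i$, independent of the run and of $\mu_1,\dots,\mu_i$. Set $\mu_i=2(D_i+1)/\gamma$. Since $\|y_i\|_i\le\|z_i\|_i$, we eventually have
$$\|z_i^+\|_i\le\max\{\|z_i\|_i-1,\ R_i\}$$
for a constant $R_i$. Thus $\|z_i\|_i\le R_i$ at the start of all late periods, after a time that is uniformly bounded for bounded $x_0$. The outputs take finitely many values, so the states within those periods are uniformly bounded as well. ∎
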